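# Numerical semigroups and finite-grade fragments of graded modal logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a finite non-empty set $S$ of positive integers, we consider the logic whose only modalities are "at least $s$ successors", for $s\in S$. Over transitive Kripke frames, this logic is finitely axiomatizable as a monotonic modal logic if and only if $\{k\in\mathbb N: k+1\notin S\}$ is closed under addition. Deciding whether a finite graded frame validates the logic takes polynomial time in that case, and is NExpTime-complete otherwise. For a single grade $n$ we settle all fifteen frame classes of the modal cube: the logic is finitely axiomatizable except when $n\ge3$ and the class is that of K4, KD4 or S4.

## 1 Introduction

Graded modal logic has a modality $\Diamond_s$ for each natural number $s$, and $\Diamond_s\varphi$ holds at a state when $s$ or more of its successors satisfy $\varphi$. The subject goes back to Goble [8] and Fine [6]. Complete axiomatizations over the usual frame classes were obtained by Fine [6], De Caro [4], Fattorosi-Barnaba and Cerrato [5] and Cerrato [2]. Schröder and Pattinson [14] proved completeness results for frames with weighted edges, and Kazakov and Pratt-Hartmann [9] determined the complexity of satisfiability. These axiomatizations have all grades at their disposal.

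Chen, van Ditmarsch, Greco and Tzimoulis [3] treat graded modal logic as a monotonic modal logic, with one neighbourhood function for each grade. From this point of view there is no need to keep every grade, and they ask for an axiomatization of a single $\Diamond_n$. The general question is which sets of grades can be axiomatized on their own. The difficulty is that a language with missing grades cannot always count. With $\Diamond_3$ alone, two successors of one kind and one of another look the same as one of the first kind and two of the second.

In this paper we show that over transitive frames the answer is arithmetical. Call a finite non-empty set $S$ of positive grades *additive* if $\{k:k+1\notin S\}$ is closed under addition, so that together with $0$ it forms a numerical semigroup.

- If $S$ is additive, its logic over transitive frames is finitely axiomatizable (Section 4).
- If $S$ is not additive, this logic has no axiomatization with finitely many proposition letters (Section 5).
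- Recognizing the finite graded frames of this logic takes polynomial time in the first case and is NExpTime-complete in the second (Section 6).

For example, over transitive frames $\{1,2\}$ has a finite axiomatization, $\{1,2,5\}$ has none, and $\{1,2,3,5\}$ has one again. In Section 7 we show that every finite $S$ has a finite axiomatization over the twelve classes of the modal cube other than K4, KD4 and S4. This completes the classification for a single grade, which includes the question of [3]. For S4 and several grades we prove that additivity is necessary, but we prove sufficiency only when $\max S\le2$.

Additivity guarantees that among indistinguishable ways of counting successors there is a least one, and least counts can be propagated along a transitive relation. Without additivity a state can hide a binary choice, which its predecessors can transmit over any distance.

## 2 Preliminaries

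### 2.1 Graded modal logic with a set of grades

**Language.** Throughout, $S$ is a finite non-empty set of positive integers and $n=\max S$. The language $\mathcal L_S$ is given by
$$\varphi::=p\mid\bot\mid\neg\varphi\mid(\varphi\vee\varphi)\mid\Diamond_s\varphi\qquad(s\in S).$$
Grades outside $S$ occur in our arguments but never in our axioms. We write $\Diamond$ for $\Diamond_1$ and $\Box$ for its dual.

**Graded semantics.** A *weighting* on a set $X$ is a function $\mu:X\to\mathbb N\cup\{\omega\}$. We put $\mu(Y)=\sum_{y\in Y}\mu(y)$. A *graded frame* $(W,\sigma)$ has a weighting $\sigma(w,\cdot)$ on $W$ for each state $w$, and
$$w\Vdash\Diamond_s\varphi\quad\text{iff}\quad\sigma(w,[\![\varphi]\!])\ge s.$$
Kripke frames are the graded frames with weights $0$ and $1$. A state of a Kripke frame *sees* its successors.

**Neighbourhood semantics.** Truth in $\mathcal L_S$ depends only on the neighbourhoods $\nu_s(w)=\{Y:\sigma(w,Y)\ge s\}$ for $s\in S$. Accordingly, weightings are *equivalent*, written $\mu\sim\mu'$, if
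$$\mu(Y)\ge s\iff\mu'(Y)\ge s\qquad\text{for all $Y$ and all $s\in S$.}$$
It suffices to check sets with $|Y|\le n$. Truncating all weights at $n$ gives an equivalent weighting. If $\mu\le\lambda\le\mu'$ and $\mu\sim\mu'$, then $\lambda\sim\mu$.

An *$S$-morphism* $f:(W,\sigma)\to(W',\sigma')$ is a map such that, for each $w$, the weighting $u\mapsto\sigma(w,f^{-1}(u))$ is equivalent to $\sigma'(f(w),\cdot)$. These are the bounded morphisms of the associated neighbourhood frames. If $f$ is onto, its target is an *$S$-image* of its source, and validates every $\mathcal L_S$-formula valid in the source. We call $w$ a *copy* of $f(w)$.

**Axiomatization.** A set $\Gamma\subseteq\mathcal L_S$ *axiomatizes* the least set that contains $\Gamma$ and the tautologies and is closed under modus ponens, substitution and the rules
$$(RM_s)\quad\text{from }\varphi\to\psi\text{ infer }\Diamond_s\varphi\to\Diamond_s\psi\qquad(s\in S).$$
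All these rules preserve validity in a graded frame. For a class $\mathsf C$ of Kripke frames, $\mathrm{Log}_S(\mathsf C)$ is the set of $\mathcal L_S$-formulas valid in $\mathsf C$.

The *modal cube* consists of the fifteen classes defined by combinations of seriality, reflexivity, symmetry, transitivity and Euclideanness. We name them after their logics. Thus $\mathsf{K4}$, $\mathsf{KD4}$ and $\mathsf{S4}$ are the transitive frames, the serial transitive frames and the preorders.

### 2.2 Weightings

**Definition 2.1.** The set $S$ is *additive* if $G=\{k\in\mathbb N:k+1\notin S\}$ is closed under addition.

The sets $\{1\}$, $\{2\}$ and $\{1,2\}$ are additive. For $n\ge3$ the set $\{n\}$ is not, since $G$ contains $1$ and $n-2$ but not $n-1$.

**Lemma 2.2.** If $S$ is additive and $\mu\sim\mu'$, then $\min(\mu,\mu')\sim\mu$.

*Proof.* We may assume that all weights are finite. Split a finite set $Y$ into the part $Y_1$ where $\mu\le\mu'$ and the rest $Y_2$. Put
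$$a=\mu(Y_1)\le a'=\mu'(Y_1),\qquad b=\mu'(Y_2)\le b'=\mu(Y_2).$$
The minimum gives $Y$ weight $a+b$. Suppose that $a+b<s\le\mu(Y)=a+b'$ for some $s\in S$. Then also $s\le\mu'(Y)=a'+b$, so $a<a'$. Equivalence on $Y_1$ gives $a\in G$. The number $k=s-1-a$ satisfies $b\le k<b'$, so equivalence on $Y_2$ gives $k\in G$. Hence $s-1=a+k\in G$, a contradiction. ∎

**Lemma 2.3.** Let $n\ge2$ and $\mu\sim\mu'$, and suppose that $\mu$ has value $1$ at $n$ distinct points. Then $\min(\mu(z),n)=\min(\mu'(z),n)$ for all $z$.

*Proof.* Under $\mu'$ the $n$ points together weigh at least $n$, and any $n-1$ of them weigh at most $n-1$. So each weighs at least $1$, and therefore exactly $1$. In either weighting, another point has weight at least $j$, for $1\le j\le n$, iff together with $n-j$ of these points it has weight at least $n$. ∎

We also need a local-to-global principle. Its proof is a twin argument of the kind used for monomorphic decompositions [12]. Fix a finite set $K$ of colours, and assign a value to each multiset of at most $n$ colours. A *table* on $X$ assigns a value to each subset of $X$ with at most $n$ elements. It is *realizable* if, under some colouring of $X$, each such subset has the value of its multiset of colours.

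**Lemma 2.4.** A table is realizable if all its restrictions to at most $n(|K|+1)^2$ elements are realizable.

*Proof.* By compactness we may assume that $X$ is finite. Call two points *twins* if exchanging them preserves the table. This is an equivalence relation. If $u,v$ are not twins, there is a set $Y\subseteq X\setminus\{u,v\}$ with $|Y|<n$ such that $Y\cup\{u\}$ and $Y\cup\{v\}$ have different values. Hence $|K|+1$ pairwise non-twins, together with such witnesses, would form an unrealizable restriction within the size bound. So there are at most $|K|$ twin classes.

Keep $n|K|$ points of each class, or the whole class if it is smaller, and realize the table on the kept points. In a class that lost points, some colour occurs at least $n$ times. Give that colour to its lost points. Every set of at most $n$ points can now be moved into the kept part by exchanging twins of the same colour. So the colouring realizes the whole table. ∎

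## 3 Ultrafilters are represented by weightings

Fix a class $\mathsf C$ of the cube. Let $\Gamma_N$ be the finite set of formulas in $\mathrm{Log}_S(\mathsf C)$ of length at most $N$ in the letters $p_1,\dots,p_N$. Let $\mathbb A$ be a Boolean algebra with monotone operations $\Diamond_s$, $s\in S$, that validates $\Gamma_N$, and let $W$ be its set of ultrafilters.

We call an $\mathcal L_S$-formula *short* when its length is bounded in terms of $S$ alone. Finitely many such bounds occur in Sections 3, 4 and 7, and we take $N$ larger than all of them. This gives the following principle.

> $(\ast)$ Every instance in $\mathbb A$ of a short formula valid in $\mathsf C$ belongs to every ultrafilter. Hence a short formula with an instance in some ultrafilter is satisfiable in $\mathsf C$.

When using $(\ast)$, we regard pairwise disjoint elements $a_1,\dots,a_k$ as instances of the pairwise incompatible formulas $q_i\wedge\bigwedge_{j\ne i}\neg q_j$.

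**Definition 3.1.** A finite set $F\subseteq W$ is *$s$-large at* $x\in W$ if $\Diamond_sa\in x$ for every $a$ that belongs to all members of $F$. A weighting $\mu$ on $W$ *represents* $x$ if, for $|F|\le n$ and $s\in S$, we have $\mu(F)\ge s$ iff $F$ is $s$-large at $x$.

Supersets of $s$-large sets are $s$-large. The empty set is never $s$-large, because $\neg\Diamond_s\bot$ is an axiom.

Given $x$ and a finite $F$, there are pairwise disjoint $a_z\in z$, for $z\in F$, such that for all $Y\subseteq F$ and $s\in S$,
$$\Diamond_s\textstyle\bigvee_{z\in Y}a_z\in x\quad\text{iff}\quad Y\text{ is $s$-large at }x.$$
Indeed, choose a witness for each failure of largeness, and take $a_z$ below the witnesses for the sets containing $z$. Any smaller elements $a_z\in z$ work as well. Write $\tau_x(\vec a)$ for the conjunction of those elements $\Diamond_s\bigvee_{z\in Y}a_z$, and complements of such elements, that belong to $x$.

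**Lemma 3.2.** Every $x\in W$ is represented by a weighting with values at most $n$.

*Proof.* Apply Lemma 2.4 with colours $0,\dots,n$. The value of a multiset is the set of $s\in S$ not exceeding its sum, and the value of $Y\subseteq W$ is the set of $s$ for which $Y$ is $s$-large at $x$. For $F$ within the size bound, $\tau_x(\vec a)\in x$ is an instance of a short formula. By $(\ast)$ that formula holds at a state of a Kripke model. Counting, up to $n$, the successors that satisfy the formula for each $a_z$ realizes the table on $F$. ∎

**Lemma 3.3.** If $\mu$ represents $x$, then $\Diamond_sa\in x$ iff $\mu(\hat a)\ge s$, where $\hat a=\{z\in W:a\in z\}$.

*Proof.* If $\mu(\hat a)\ge s$, then $\hat a$ contains an $s$-large set, so $\Diamond_sa\in x$.

Suppose that $\mu(\hat a)<s$. We may assume $a\neq0$. For each tuple in $\hat a^{\,n}$ there is an element $b$, belonging to all its entries, with $\Diamond_sb\notin x$. By compactness of the Stone space, finitely many $b$ suffice. They cut $a$ into finitely many pieces, and any join of at most $n$ pieces lies below one of them. Now use the short valid formula
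$$\Diamond_s(p_0\vee\dots\vee p_n)\to\bigvee_{i\le n}\Diamond_s\bigvee_{j\ne i}p_j,$$
the dual form of weak aggregation [1]. By induction on the number of pieces, $\Diamond_sc\notin x$ for every join $c$ of pieces. In particular $\Diamond_sa\notin x$. ∎

A *cover* is a Kripke frame $(U,R)$ with a map $f:U\to W$ such that, for each $u$, the weighting $z\mapsto|R[u]\cap f^{-1}(z)|$ represents $f(u)$. Again we call $u$ a copy of $f(u)$.

**Proposition 3.4.**

1. If every ultrafilter of every such $\mathbb A$ has a copy in a cover whose frame is in $\mathsf C$, then $\Gamma_N$ axiomatizes $\mathrm{Log}_S(\mathsf C)$.
2. If $\mathsf C$ consists of serial frames, then adding loops at the states without successors turns a cover into a cover.

*Proof.* (1) Soundness is immediate. For completeness let $\mathbb A$ be the Lindenbaum algebra. In a cover, make $p$ true at $u$ iff $[p]\in f(u)$. By Lemma 3.3 and induction, $u\Vdash\varphi$ iff $[\varphi]\in f(u)$. So every consistent set is satisfiable in $\mathsf C$.

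(2) If $u$ has no successors, then $\Diamond_s\top\notin f(u)$ for all $s\in S$. Hence $1\notin S$, since otherwise $\Diamond_1\top$ would be an axiom. A weighting of total weight $1$ is then equivalent to the zero weighting. ∎

The operation in (2) preserves symmetry, transitivity and Euclideanness. So we may ignore seriality when constructing covers.

## 4 Additive sets are finitely axiomatizable over transitive frames

In this section $S$ is additive and $\mathsf C$ is $\mathsf{K4}$, $\mathsf{KD4}$ or $\mathsf{S4}$. A missing modality need not be definable, but it can be approximated from below.

**Definition 4.1.** A *$j$-certificate* is an $\mathcal L_S$-formula $\theta(p,\vec q)$ such that $\theta\to\Diamond_jp$ is valid in $\mathsf C$. A function $\sigma:W\times W\to\{0,\dots,n\}$ is *certified* if, whenever $\sigma(x,z)=j>0$ and $a\in z$, some short $j$-certificate has an instance $\theta(a,\vec b)\in x$.

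We suppress the parameters and write $\theta(a)$. Only three certified functions will occur, so their certificates have a common length bound.

**Lemma 4.2.** Each $x$ has a least representing weighting $\sigma_0(x,\cdot)$, and $\sigma_0$ is certified.

*Proof.* The representing weightings in the compact space $\{0,\dots,n\}^W$ form a closed set. It is non-empty by Lemma 3.2, and closed under binary minima by Lemma 2.2. So it has a least element.

Let $\sigma_0(x,z)=j>0$ and $a\in z$. Lowering this weight by one destroys representation. Hence there is a set $F\ni z$ with $|F|\le n$ whose weight $s=\sigma_0(x,F)$ belongs to $S$. Form $\tau_x(\vec a)$ for $F$, with $a_z\le a$, and give the formula for $a_z$ the additional conjunct $p$.

Suppose that a state of a Kripke model satisfies the resulting short formula. Its successor counts give a weighting $\mu$ on $F$ equivalent to the restriction of $\sigma_0(x,\cdot)$. By Lemma 2.2, the minimum of the two still gives $F$ weight at least $s$. Since $\sigma_0(x,F)$ is exactly $s$, we obtain $\mu\ge\sigma_0(x,\cdot)$ on $F$. In particular the state satisfies $\Diamond_jp$. ∎

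Let $\sigma_1=\sigma_0$, except that for $\mathsf C=\mathsf{S4}$ we raise every zero value $\sigma_0(x,x)$ to $1$. Say that there is a *step* from $x$ to $y$ if $\sigma_1(x,y)>0$, and put
$$\sigma(x,z)=\max\{\sigma_1(y,z):y\text{ is reachable from $x$ in $0,\dots,n$ steps}\}.$$

**Lemma 4.3.** The function $\sigma$ is certified, $\sigma(x,\cdot)$ represents $x$ for each $x$, and
$$\sigma(x,y)>0\quad\text{implies}\quad\sigma(y,\cdot)\le\sigma(x,\cdot).\tag{T}$$

*Proof.* Over reflexive frames $p$ is a $1$-certificate, so $\sigma_1$ is certified. If $\theta$ is an $i$-certificate with $i\ge1$ and $\theta'$ is a $j$-certificate, then $\theta(\theta'(p))$ is a $j$-certificate, because $\Diamond\Diamond_jp\to\Diamond_jp$ is valid in $\mathsf C$. Nesting at most $n+1$ certificates shows that $\sigma$ is certified.

If $|F|\le n$ and $F$ is $s$-large at $x$, then $\sigma(x,F)\ge\sigma_0(x,F)\ge s$. Conversely, let $|F|\le n$ and $\sigma(x,F)\ge s$. We may omit points of weight zero. Given $a$ in all members of $F$, choose disjoint $a_z\in z$ below $a$, and $\sigma(x,z)$-certificates with $\theta_z(a_z)\in x$. For pairwise incompatible arguments $\pi_z$, the formula
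$$\bigwedge_{z\in F}\theta_z(\pi_z)\to\Diamond_s\bigvee_{z\in F}\pi_z$$
is valid. So $\Diamond_sa\in x$ by $(\ast)$, and $F$ is $s$-large. Thus $\sigma(x,\cdot)$ represents $x$. So does $\sigma_1(x,\cdot)$, as $\sigma_0\le\sigma_1\le\sigma$.

Every point reachable from $x$ is reachable in at most $n$ steps. Otherwise there would be a shortest path $x=y_0,\dots,y_{n+1}$. The set $F=\{y_2,\dots,y_{n+1}\}$ would have $\sigma_1(x,F)=0$ and $\sigma(x,F)\ge n$, although both weightings represent $x$. So the maximum defining $\sigma$ ranges over all reachable points, and (T) follows. ∎

**Theorem 4.4.** If $S$ is additive, then $\mathrm{Log}_S(\mathsf{K4})$ and $\mathrm{Log}_S(\mathsf{KD4})$ are finitely axiomatizable.

*Proof.* We use the passage from graded frames to Kripke frames recalled in [3]. On $W\times\{1,\dots,n\}$, let $(x,i)$ see $(y,j)$ iff $j\le\sigma(x,y)$. The first projection makes this a cover, and it is transitive by (T). Apply Proposition 3.4. ∎

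**Theorem 4.5.** If $\max S\le2$, then $\mathrm{Log}_S(\mathsf{S4})$ is finitely axiomatizable.

*Proof.* For $n=1$ the logic is ordinary S4, so let $n=2$. The relation $\sigma(x,y)>0$ is a preorder. Write $[y]$ for the cluster of $y$. By (T), the points of a cluster have the same weighting.

We claim that if $\sigma(x,y)=2$ and $\sigma(y,y)=1$, then $\sigma(x,z)=2$ for all $z\in[y]$. The formula
$$\Diamond_2\big(p\wedge\neg\Diamond_2p\wedge\Diamond(q\wedge\Diamond p)\big)\to\Diamond_2q$$
is valid in preorders: two witnesses for the antecedent lie in different clusters, and each of these clusters contains a $q$-state. It stays valid when the two occurrences of $\Diamond$ are replaced by certificates.

Let $b\in z$, and choose $a\in y$ with $\Diamond_2a\notin y$. There are certificates with $\theta(a)\in z$ and $\theta'(b\wedge\theta(a))\in y$. Since $\{y\}$ is $2$-large at $x$, the corresponding instance of the antecedent is in $x$. So $\Diamond_2b\in x$ by $(\ast)$, which proves the claim.

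For a cluster $C$, put $m(x,C)=0$ if $\sigma(x,C)=0$. Put $m(x,C)=2$ if some $y\in C$ has $\sigma(x,y)=2$ and $\sigma(y,y)=1$, and $m(x,C)=1$ otherwise. Take as states the triples $(y,i,j)$ with $i\in\{1,2\}$ and $1\le j\le\sigma(y,y)$. Let $(x,i,j)$ see $(y,i',j')$ iff
$$[x]=[y]\text{ and }i=i',\qquad\text{or}\qquad[x]\ne[y]\text{ and }i'\le m(x,[y]).$$
This is a preorder, since $\sigma(x,y)>0$ implies $m(y,C)\le m(x,C)$. By the claim and (T), the number of copies of $y$ seen by a copy of $x$, truncated at $2$, is $\sigma(x,y)$. So we have a cover, and Proposition 3.4 applies. ∎

## 5 Non-additive sets are not finitely axiomatizable over transitive frames

We first describe the finite frames of the logic, using a variant of Fine's frame formulas [7]. This holds for every $S$.

**Lemma 5.1.** A finite graded frame $(W,\sigma)$ validates $\mathrm{Log}_S(\mathsf{K4})$ iff it is an $S$-image of a transitive Kripke frame.

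*Proof.* Images preserve validity. For the converse, let $\chi^0_w=p_w\wedge\bigwedge_{u\ne w}\neg p_u$. Let $\chi_w^{t+1}$ be the conjunction of $\chi_w^t$ with the formulas
$$\Diamond_s\bigvee_{u\in Y}\chi_u^t\qquad(s\in S,\ Y\subseteq W,\ |Y|\le n),$$
each negated if $\sigma(w,Y)<s$. Under the valuation $p_w\mapsto\{w\}$, the formula $\chi^t_w$ holds exactly at $w$. If the frame validates the logic, every $\chi_w^t$ is therefore satisfiable in a transitive Kripke model.

Take an $\omega$-saturated elementary extension of a disjoint union of such models. Let $U_w$ be the set of states that satisfy $\chi^t_w$ for all $t$. These sets are disjoint, and non-empty by saturation. For $|Y|\le n$, a state in $U_w$ has at least $s$ successors in $\bigcup_{u\in Y}U_u$ iff $\sigma(w,Y)\ge s$. Here "only if" follows from $\chi^1_w$, and "if" from saturation. So the restriction to $\bigcup_wU_w$ is a transitive frame with $S$-image $(W,\sigma)$. ∎

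For the rest of this section $S$ is not additive. Fix $c,d$ with
$$c+1\notin S,\qquad d+1\notin S,\qquad c+d+1\in S.$$
Then $c,d\ge1$ and $n\ge3$. Inspecting subsets shows that
$$(n-1,\;c+1,\;d)\ \sim\ (n-1,\;c,\;d+1).\tag{H}$$
We use this hidden choice to force two states to see different copies of a third.

**Definition 5.2.** A *diagram* $\mathcal D$ is a finite graded frame $(T,\delta)$ with weights at most $n$, together with a set of *separations*. A separation is a triple $(v_0,v_1,y)$ with $\delta(v_0,y)=\delta(v_1,y)=\delta(y,y)=1$. A *solution* of $\mathcal D$ is a transitive Kripke frame with a map onto $T$ such that:

1. the number of copies of $t'$ seen by any copy of $t$, truncated at $n$, is $\delta(t,t')$;
2. for each separation $(v_0,v_1,y)$, no copy of $y$ is seen by both a copy of $v_0$ and a copy of $v_1$.

We turn $\mathcal D$ into a graded frame $\mathcal D^\sharp$. Add $n$ new states, called *units*, and for each separation $e=(v_0,v_1,y)$ add states $g_e,z_e,z'_e,m_e^0,m_e^1$. Keep the weights $\delta$ on $T$. Each unit, each $z_e$ and each $z'_e$ gives weight $1$ to itself. The remaining weights are given by the table, and all weights not mentioned are $0$.

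| from \ to | each unit | $g_e$ | $z_e$ | $z'_e$ | $m_e^0$ | $m_e^1$ |
|---|---|---|---|---|---|---|
| $g_e$ | $0$ | $n-1$ | $c+1$ | $d$ | $0$ | $0$ |
| $m_e^0$ | $1$ | $n-1$ | $c+1$ | $d$ | $1$ | $0$ |
| $m_e^1$ | $1$ | $n-1$ | $c$ | $d+1$ | $0$ | $1$ |
| $t\in T$ | $1$ | $(n-1)\min(2,\delta(t,y))$ | $c+1$ | $d+1$ | $\min(1,\delta(t,v_0))$ | $\min(1,\delta(t,v_1))$ |

**Proposition 5.3.**

1. If $\mathcal D$ has a solution that is a finite preorder, then $\mathcal D^\sharp$ is an $S$-image of a finite preorder.
2. If $\mathcal D^\sharp$ validates $\mathrm{Log}_S(\mathsf{K4})$, then $\mathcal D$ has a solution.

*Proof.* (1) Extend the solution by one copy of each unit and each $m_e^i$, by $c+1$ copies of $z_e$, and by $d+1$ copies of $z_e'$. Add also two clusters $C_e^0,C_e^1$, each consisting of $n-1$ copies of $g_e$. All new states are reflexive.

Let $C_e^0$ see all copies of $z_e$ and the first $d$ copies of $z_e'$. Let $C_e^1$ see the first $c$ copies of $z_e$ and all copies of $z_e'$. Let $m_e^i$ see the units, $C_e^i$ and the successors of $C_e^i$.

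For $e=(v_0,v_1,y)$, say that a copy of $y$ has *side* $0$ if a copy of $v_0$ sees it, and side $1$ otherwise. Each old state sees the units and all copies of $z_e$ and $z_e'$. It sees $m_e^i$ if it sees a copy of $v_i$. If it sees exactly one copy of $y$, of side $i$, it sees $C_e^i$. If it sees more than one, it sees both clusters.

An old state that sees $m_e^i$ sees a copy of $v_i$. By the separation condition it then sees a copy of $y$ of side $i$, and hence $C_e^i$. The other cases of transitivity are immediate. Up to truncation, the successor counts are the weights of $\mathcal D^\sharp$, except in $C_e^1$, where they are equivalent to them by (H).

(2) By Lemma 5.1, $\mathcal D^\sharp$ is an $S$-image of a transitive frame. By Lemma 2.3, the copies of the states in $T$ and of the $m_e^i$ have exactly the prescribed successor counts, up to truncation at $n$. So the copies of states in $T$ satisfy condition 1.

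Suppose that copies $\bar v_0,\bar v_1$ see the same copy $\bar y$, for some separation $e=(v_0,v_1,y)$. Each $\bar v_i$ sees a copy $\bar m^i$ of $m_e^i$. Each of $\bar v_i$, $\bar m^i$ and $\bar y$ sees exactly $n-1$ copies of $g_e$, and by transitivity they all see the same ones. Let $\bar g$ be one of them.

As a successor of $\bar m^1$, it sees at most $c$ copies of $z_e$. As a successor of $\bar m^0$, it sees at most $d$ copies of $z'_e$. But $g_e$ gives $\{z_e,z_e'\}$ weight $c+d+1\in S$, a contradiction. ∎

The next proof has the familiar form of the argument for Medvedev's logic [10]: a frame refutes the logic, but no valuation of few letters reveals this.

**Theorem 5.4.** Let $S$ be non-additive, and let $\mathsf C$ be a class of transitive frames containing all finite preorders. Then $\mathrm{Log}_S(\mathsf C)$ has no axiomatization with finitely many proposition letters.

*Proof.* Fix $k$ and put $M=2^{k+1}+3$. Let $\mathcal D$ have states $r,y,v_0,\dots,v_M,\ell_1,\dots,\ell_M$ and the single separation $(v_0,v_M,y)$. Every state gives itself weight $1$, and the other non-zero weights are as follows.

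- $v_t$ gives weight $1$ to $y$.
- $\ell_t$ gives weight $1$ to each of $v_{t-1}$, $v_t$ and $y$.
- $r$ gives weight $2$ to $y$ and weight $1$ to every other state.

In a solution, a copy of $r$ would see exactly one copy of each $v_t$ and each $\ell_t$. The copy of $\ell_t$ would force the copies of $v_{t-1}$ and $v_t$ to see the same copy of $y$. This violates the separation. By Proposition 5.3(2), $\mathcal D^\sharp$ does not validate $\mathrm{Log}_S(\mathsf{K4})$, which is contained in $\mathrm{Log}_S(\mathsf C)$.

Now take a valuation of $k$ letters on $\mathcal D^\sharp$. There are even indices $0<i<j<M$ such that $v_i$ and $v_j$ satisfy the same letters. Obtain $\mathcal E$ from $\mathcal D$ by moving the weight that $\ell_{i+1}$ gives to $v_i$ over to $v_j$.

The diagram $\mathcal E$ has a solution on a finite partial order, with two copies of $y$ and one of every other state. In it, the $v_t$ and $\ell_t$ with $t\le i$ see the first copy of $y$, and those with $t>i$ see the second. By Proposition 5.3(1), $\mathcal E^\sharp$ validates $\mathrm{Log}_S(\mathsf C)$.

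Suppose that a set $X$ contains both or neither of $v_i,v_j$. Then each state gives $X$ the same weight in $\mathcal D^\sharp$ as in $\mathcal E^\sharp$, and $v_i$ and $v_j$ give it the same weight. By induction, each formula in the $k$ letters has the same truth set in the two models, and that set contains both or neither of $v_i,v_j$.

Thus $\mathcal D^\sharp$ validates all $k$-letter formulas of $\mathrm{Log}_S(\mathsf C)$, and hence everything derivable from them. So these formulas do not axiomatize the logic. ∎

## 6 The frame problem is polynomial or NExpTime-complete

For fixed $S$, the *frame problem* asks whether a finite graded frame, given by its matrix of weights, validates $\mathrm{Log}_S(\mathsf{K4})$.

**Proposition 6.1.** If $S$ is additive, the frame problem is decidable in polynomial time.

*Proof.* Equivalence of weightings can be tested in polynomial time, since only sets of size at most $n$ matter. Truncate the input at $n$, and lower weights by one for as long as equivalence is preserved. By Lemma 2.2 this produces the least equivalent weightings $\sigma_0$. Form $\sigma$ as in Section 4. Accept iff $\sigma$ satisfies (T) and is equivalent to the input at every state.

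If the frame validates the logic, it is accepted, by Lemma 4.3 applied to its powerset algebra. If it is accepted, it is an $S$-image of the transitive frame in the proof of Theorem 4.4. ∎

**Proposition 6.2.** If $S$ is not additive, the frame problem is NExpTime-complete.

*Proof.* By Lemma 5.1, a frame validates the logic iff, for each state $w$, the formula $\chi_w^1\wedge\Box\bigvee_u\chi_u^1$ is satisfiable in a transitive Kripke frame. These formulas have polynomial size, and satisfiability of graded formulas over transitive frames is in NExpTime [9].

For hardness we use the following NExpTime-complete problem [11]. Given a Boolean formula $\Phi$, decide whether there are functions $F,F'$ such that
$$\Phi(\vec x,\vec x',F(\vec x),F'(\vec x'))\quad\text{holds for all }\vec x,\vec x'\in\{0,1\}^k.$$
(It expresses exponential tiling: the inputs are positions, the outputs are tiles, and $\Phi$ compares the tiles at equal and at adjacent positions.) We assume $k\ge1$.

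Add a variable $o$ fixed to $0$, and auxiliary variables that may depend on both inputs. By the standard reduction [13], we may then take $\Phi$ to be a conjunction of constraints $\kappa=(B_0,B_1,B_2)$, each saying that three distinct variables are not all equal.

Give each variable a *level*, recording the lengths of the input prefixes on which it may depend. The levels of $x_i$ and $x'_j$ are $(i,0)$ and $(0,j)$. The outputs of $F$ and $F'$ have levels $(k,0)$ and $(0,k)$. Auxiliary variables have level $(k,k)$, and $o$ has level $(0,0)$.

*The diagram.* For any choice of functions for the output and auxiliary variables, define a finite partial order as the reflexive transitive closure of the following relation. Each state has a *type*, and each state called a *name* has a type of its own.

- For each constraint $\kappa$ and each $l\in\mathbb Z_3$ there is a state $(\kappa,l)$ of type $\kappa$, and a name $\kappa^l$ that sees it.
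- For each variable $B$ and each bit $\beta$ there is a state $(B,\beta)$ of type $B$, and a name $B^\beta$ that sees it. If $B$ is the variable $B_h$ of $\kappa$, then $(B,\beta)$ sees $(\kappa,h+\beta)$, and $B^\beta$ sees $\kappa^{h+\beta}$.
- For binary words $\xi,\eta$ of length at most $k$ there is a *grid state* $(\xi,\eta)$. Its type consists of the lengths and last letters of the two words. It is a *leaf* if both lengths are $k$.
- The grid state $(\xi,\eta)$ sees all its componentwise extensions. If $(|\xi|,|\eta|)$ is componentwise at least the level of $B$, it sees $(B,\beta)$ for the value $\beta$ that $\xi,\eta$ determine. Otherwise it sees both states of type $B$.
- It also sees $o^0$, the name $x_{|\xi|}^\beta$ if $\xi$ ends in $\beta$, and the name $(x'_{|\eta|})^\beta$ if $\eta$ ends in $\beta$. Unless it is a leaf, it sees all $(\kappa,l)$.
- A root, with a type of its own, sees every state.

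A leaf at which the variables of $\kappa$ have values $\beta_0,\beta_1,\beta_2$ sees exactly the states $(\kappa,h+\beta_h)$ of type $\kappa$. There are two of these if $\kappa$ is satisfied, and three otherwise. In every other case, the number of successors of a given type depends only on the type of the state, and not on the chosen functions.

Let $\mathcal D$ have the types as its states and these numbers, truncated at $n$, as its weights, with weight $2$ from each leaf type to each $\kappa$. Its separations are the triples $(B^0,B^1,B)$ and $(\kappa^l,\kappa^{l'},\kappa)$ for $l\ne l'$. There are polynomially many types, and $\mathcal D^\sharp$ is computable in polynomial time.

If the instance is positive, the partial order built from witnessing functions is a solution. Then $\mathcal D^\sharp$ validates the logic by Proposition 5.3(1).

*The converse.* Suppose that $\mathcal D^\sharp$ validates the logic. By Proposition 5.3(2), $\mathcal D$ has a solution. We work among the successors of one copy of the root.

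Each name has one copy there, and each variable $B$ has exactly two, since $2<n$. By separation we may call these $(B,0)$ and $(B,1)$, according to the name that sees them. Likewise the names $\kappa^l$ see three distinct copies $(\kappa,l)$ of $\kappa$. The name $B_h^\beta$ sees only one copy of $\kappa$, so $(B_h,\beta)$ sees $(\kappa,h+\beta)$.

We recover the grid as Kazakov and Pratt-Hartmann do [9]. A copy of a grid type has exactly one successor of each type obtained by appending a given letter to the first word, to the second word, or to both. By transitivity, appending to the first word commutes with appending to the second. So we obtain states $P(\xi,\eta)$ of the appropriate types, each of which sees the states for its proper extensions.

A leaf $P(\xi,\eta)$ sees one copy of each variable, and thereby defines an assignment. It satisfies every constraint $\kappa$, since the leaf sees only two copies of $\kappa$.

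If $B$ has level $(i,j)$, then the state $P(\xi{\restriction}i,\eta{\restriction}j)$ already sees only one copy of $B$. So the value of $B$ depends only on these prefixes. The names seen by these states force $\vec x=\xi$, $\vec x'=\eta$ and $o=0$. Hence the instance is positive. ∎

**Theorem 6.3.** For a finite non-empty set $S$ of positive integers, the following are equivalent.

1. $S$ is additive.
2. $\mathrm{Log}_S(\mathsf{K4})$ is finitely axiomatizable.
3. $\mathrm{Log}_S(\mathsf{K4})$ is axiomatizable with finitely many proposition letters.
4. The frame problem for $S$ is decidable in polynomial time.

*Proof.* The first three are equivalent by Theorems 4.4 and 5.4. The equivalence with the fourth follows from Propositions 6.1 and 6.2, since $\mathrm P\ne\mathrm{NExpTime}$. ∎

Proposition 6.2 also limits infinite axiom schemes. For non-additive $S$, no polynomial-time decidable axiomatization has the property that every finite graded frame refuting the logic refutes an axiom of length polynomial in the size of the frame. Otherwise the frame problem would be in coNP. This would give $\mathrm{NExpTime}=\mathrm{coNP}=\mathrm{NP}$, against the nondeterministic time hierarchy theorem.

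## 7 The other twelve classes are finitely axiomatizable

We return to the setting of Section 3, with $S$ arbitrary. Call $z$ *essential* for $x$ if there are $s\in S$ and a set $F$ with $|F|<n$ such that $F\cup\{z\}$ is $s$-large at $x$ and $F$ is not. The members of a minimal $s$-large set of size at most $n$ are essential. So lowering the weights of inessential points preserves representation.

If $z$ is essential for $x$ and $b$ witnesses that $F$ is not $s$-large, then for every $a\in z$,
$$\varepsilon(a):=\Diamond_s(a\vee b)\wedge\neg\Diamond_sb\ \in\ x.$$
The corresponding formula $\varepsilon(p)$ implies $\Diamond p$ in every Kripke frame.

Below we apply Lemma 2.4 with side conditions on individual points. To do so, we record the relevant data about a point both in its colour and in the value of its singleton, and allow only the colours that satisfy the conditions.

**Theorem 7.1.** Let $\mathsf C$ be a class of the cube other than $\mathsf{K4}$, $\mathsf{KD4}$ and $\mathsf{S4}$. Then $\mathrm{Log}_S(\mathsf C)$ is finitely axiomatizable for every finite $S$.

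*Proof.* By Proposition 3.4, it suffices to construct covers in the following two cases.

*Case 1: $\mathsf C$ requires at most reflexivity and symmetry.* We grow a tree from a copy of any given ultrafilter, adding loops and reverse edges as $\mathsf C$ requires. A new copy of $x$ may already see itself and its parent. Let the weighting $\rho$ count these successors.

Choose $\mu\ge\rho$ representing $x$, and lower it to $\rho$ on inessential points. Give the copy $\mu(z)-\rho(z)$ children over each $z$. The limit is a cover in $\mathsf C$, provided that the choice is always possible.

Consider a child over $z$, with initial weighting $\rho'$. Then $z$ is essential for $x$. If $\rho'$ takes the value $2$, then $z=x$ and $\mu(x)>\rho(x)\ge1$, so $\mu$ itself will do.

Otherwise $\rho'\le1$. By Lemma 2.4 it suffices to find suitable weights on a set $F$ of bounded size, which we may assume contains $x$ and $z$. Form $\tau_z(\vec a)$ for $F$. Then
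$$a_x\wedge\varepsilon\big(a_z\wedge\tau_z(\vec a)\big)\in x.$$
By $(\ast)$ there is a model in $\mathsf C$ in which a state $u$ satisfies the formula for $a_x$ and sees a state $v$ satisfying the formula for $a_z\wedge\tau_z(\vec a)$. The successor counts of $v$ give the weights on $F$. They dominate $\rho'$, because $v$ sees itself in the reflexive case and sees $u$ in the symmetric case. For the root, use $a_x\wedge\tau_x(\vec a)\in x$ in the same way.

*Case 2: $\mathsf C$ is $\mathsf{K5}$, $\mathsf{K45}$, $\mathsf{KB5}$ or $\mathsf{S5}$.* If no point is essential for $x$, a single state without successors is a cover. For $\mathsf{S5}$, add a loop by Proposition 3.4(2).

Otherwise fix an essential $y$. Let $P$ be the set of ultrafilters that contain the same elements of the form $\Diamond_sb$ as $y$. We claim that there are weightings $\mu\le\lambda\le n$, representing $x$ and $y$ respectively, such that:

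- $\lambda$ vanishes outside $P$;
- $\mu=\lambda$ unless $\mathsf C=\mathsf{K5}$;
- $\lambda(x)>0$ if $\mathsf C$ is $\mathsf{KB5}$ or $\mathsf{S5}$.

By Lemma 2.4, with pairs of weights as colours, it suffices to treat a set $F\ni x$ of bounded size. For each $z\in F\setminus P$ choose $e_z\in y\setminus z$ of the form $\Diamond_sb$ or $\neg\Diamond_sb$. Choose $\vec a$ small enough for both $x$ and $y$. For $z\notin P$, take $a_z\le\neg e_z$ and include the formula for $\neg e_z$ as a conjunct in the formula for $a_z$. Then
$$a_x\wedge\tau_x(\vec a)\wedge\varepsilon\Big(\tau_y(\vec a)\wedge\bigwedge_{z\in F\setminus P}e_z\Big)\in x.$$
By $(\ast)$ the underlying formula holds at a state $u$ of a model in $\mathsf C$, and some successor $v$ satisfies the argument of $\varepsilon$. Let $\mu$ and $\lambda$ be the truncated successor counts of $u$ and $v$.

We have $R[u]\subseteq R[v]$, with equality in the transitive cases, and $uRu$ for $\mathsf{KB5}$ and $\mathsf{S5}$. Every successor of $v$ has the same successors as $v$, and so satisfies the formulas for all the $e_z$. Hence $\lambda$ vanishes on $F\setminus P$. This proves the claim.

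Now take a cluster with $\lambda(z)$ copies of each $z$. It is a cover, since $\lambda$ represents every member of $P$. For $\mathsf{KB5}$ and $\mathsf{S5}$ it contains a copy of $x$. For $\mathsf{K5}$ and $\mathsf{K45}$, add a copy of $x$ that sees $\mu(z)$ of the copies of each $z$. ∎

**Corollary 7.2.** Let $n\ge1$ and let $\mathsf C$ be a class of the modal cube. The logic of $\Diamond_n$ over $\mathsf C$ is finitely axiomatizable iff $n\le2$ or $\mathsf C\notin\{\mathsf{K4},\mathsf{KD4},\mathsf{S4}\}$.

*Proof.* The set $\{n\}$ is additive iff $n\le2$. Combine Theorems 4.4, 4.5, 5.4 and 7.1. ∎

## 8 Conclusion

We determined which finite sets of grades have a finitely axiomatizable logic over transitive frames. They are the sets $S$ for which the positive numbers $s-1$, with $s\in S$, are the gaps of a numerical semigroup. The same condition separates a polynomial frame problem from an NExpTime-complete one. Finite axiomatizability is thereby classified for all finite sets of grades over fourteen classes of the modal cube, and for single grades over all fifteen.

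Several questions remain.

(1) Which additive sets with $\max S\ge3$ have a finitely axiomatizable logic over preorders? Clusters impose divisibility conditions on successor counts, and these may interact with the missing grades.

(2) Our axiom sets can be computed, since the length bounds are effective and validity is decidable [9], but they are large. It would be useful to have economical axioms, and analytic calculi of the kind envisaged in [3].

(3) Theorem 5.4 concerns the rules of monotonic modal logic. We do not know whether further admissible rules can give a finite calculus for a non-additive set.

## References

[1] P. Apostoli and B. Brown. A solution to the completeness problem for weakly aggregative modal logic. *Journal of Symbolic Logic* 60, 1995.

[2] C. Cerrato. General canonical models for graded normal logics (Graded modalities IV). *Studia Logica* 49, 1990.

[3] J. Chen, H. van Ditmarsch, G. Greco and A. Tzimoulis. Neighbourhood semantics for graded modal logic. arXiv:2105.09202, 2021.

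[4] F. De Caro. Graded modalities II (canonical models). *Studia Logica* 47, 1988.

[5] M. Fattorosi-Barnaba and C. Cerrato. Graded modalities III (the completeness and compactness of S4⁰). *Studia Logica* 47, 1988.

[6] K. Fine. In so many possible worlds. *Notre Dame Journal of Formal Logic* 13, 1972.

[7] K. Fine. An ascending chain of S4 logics. *Theoria* 40, 1974.

[8] L. F. Goble. Grades of modality. *Logique et Analyse* 13, 1970.

[9] Y. Kazakov and I. Pratt-Hartmann. A note on the complexity of the satisfiability problem for graded modal logics. *LICS*, 2009. arXiv:0905.3108.

[10] L. Maksimova, D. Skvortsov and V. Shehtman. The impossibility of a finite axiomatization of Medvedev's logic of finitary problems. *Soviet Mathematics Doklady* 20, 1979.

[11] G. Peterson, J. Reif and S. Azhar. Lower bounds for multiplayer noncooperative games of incomplete information. *Computers & Mathematics with Applications* 41, 2001.

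[12] M. Pouzet and N. M. Thiéry. Some relational structures with polynomial growth and their associated algebras I. *Electronic Journal of Combinatorics* 20, 2013.

[13] T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

[14] L. Schröder and D. Pattinson. Strong completeness of coalgebraic modal logics. *STACS*, 2009. arXiv:0902.2072.
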